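# A Short Proof of the Characterization of ATE Identifiability under Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** When units enter a dataset with an unknown probability that depends on their covariates, treatment and outcome, the data may fail to determine the population average treatment effect (ATE). Qiu et al. (2026) characterize the classes of propensity scores, covariate-outcome distributions and selection probabilities for which the ATE is determined. We prove their theorem, for arbitrary classes, with one density identity and one equivalence that gives both directions. We also settle how null sets must be treated in the statement. Finally, we give short proofs of corrected versions of their two instantiations, with examples showing that corrections are needed.

## 1. Introduction

A registry or a voluntary survey records only the people who take part. If participation depends on the outcome, the recorded distribution mixes the effect of the treatment with the effect of selection (Heckman, 1979). Even very mild selection can make the two impossible to separate.

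**Example 1.1 (Two populations, one dataset).** A drug is assigned by a fair coin, and the covariates are standard normal and independent of everything else. Let $\ell(y)=\frac12e^{-|y|}$ and $\delta>0$. In population $P$, both potential outcomes have density $\ell$. In population $Q$, the treated outcome has density $\ell(y-\delta)$ instead. Untreated patients always enter the registry. A treated patient with outcome $y$ enters with probability
$$\min\{1,\ \ell(y-\delta)/\ell(y)\}\ \text{ in }P,\qquad \min\{1,\ \ell(y)/\ell(y-\delta)\}\ \text{ in }Q.$$
Both probabilities are at least $e^{-\delta}$. In either population, the treated outcome density times the entry probability is $\min\{\ell(y),\ell(y-\delta)\}$. The two registries therefore have the same distribution, although the ATEs are $0$ and $\delta$.

The main theorem of Qiu et al. (2026, Theorem 3.1) says that such pairs are the only obstruction to identification. This note makes three contributions.

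**One argument for both directions.** The only earlier proof we know is that of Qiu et al., which adapts Cai et al. (2025, Theorem 1.1). It treats sufficiency and necessity separately and derives the selected density in each. We compute the density once. The condition then says that a certain set of pairs is the graph of a function, and this is identifiability. Both ingredients are classical, and both underlie the earlier proof. The gain is a shorter argument, with no new technique.

**A precise treatment of null sets.** The original condition compares densities at a single point, while the identifying map takes a probability law as input. We prove the theorem under both consistent conventions, almost everywhere and pointwise. We also prove the literal statement under a mild closure property and show that it can fail without one.

**Short proofs of the instantiations.** One observation about polynomials replaces the separate calculations for Gaussian, Pareto and log-normal outcomes. Example 1.1 shows that the Laplace case must be dropped. The result for deterministic selection needs an extra hypothesis, which we supply. Appendix A discusses related work.

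## 2. Notations and Definitions

A unit has covariates $X\in\mathbb R^k$, a treatment $T\in\{0,1\}$, real potential outcomes $Y(0),Y(1)$ and a selection indicator $S\in\{0,1\}$. Put $Y=Y(T)$ and $V=(X,Y,T)$. The space $\mathcal A=\mathbb R^k\times\mathbb R\times\{0,1\}$ carries the product $\mu$ of Lebesgue and counting measure. We write $\Delta(\mathcal A)$ for its set of probability laws.

A *study* $P$ is a law of $(X,Y(0),Y(1),T,S)$. As in Qiu et al., each $(X,Y(t))$ has a density, and treatment is unconfounded: $Y(t)\perp\!\!\!\perp T\mid X$. The target and the observed law are
$$\tau_P=\mathbb E_P[Y(1)-Y(0)],\qquad P^S=P(V\in\cdot\mid S=1).$$
For these to be defined, the outcomes are integrable and $z_P:=P(S=1)>0$.

A study is described by a triple of Borel functions:

- the *propensity score* $e_P(t,x)=P(T=t\mid X=x)$;
- the *covariate-outcome density* $p_P(x,y,t)$, which is the density of $(X,Y(t))$;
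- the *selection probability* $s_P(x,y,t)=P(S=1\mid X=x,Y(t)=y,T=t)$.

Fix arbitrary classes $\mathbb P_{t\mid x}$, $\mathbb P_{xy(t)}$ and $\mathbb S$ of such functions. A triple from these classes is *compatible* if it describes a study, and that study is then *realizable*. Let $\mathcal M$ be the set of realizable studies, each paired with a compatible triple describing it. Ranging over $\mathcal M$ thus covers all realizable studies and all compatible triples. For $P\in\mathcal M$, set
$$w_P:=s_P\,e_P\,p_P/z_P .$$
This is the product written $\alpha_PP_{t\mid x}P_{xy(t)}$ by Qiu et al.

**Definition 2.1 (Identifiability in the full population).** The ATE is *identifiable* if some map $f:\Delta(\mathcal A)\to\mathbb R$ satisfies $f(P^S)=\tau_P$ for all $P\in\mathcal M$.

## 3. ATE Identifiability Conditions

Section 3.1 states the characterization, Section 3.2 applies it to specific classes, and Section 3.3 derives its variants. The proofs are in Appendix B.

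### 3.1. The Characterization

> **Condition 1.** For all $P,Q\in\mathcal M$,
> $$\tau_P\ne\tau_Q\ \Longrightarrow\ w_P\ne w_Q,$$
> where densities that agree $\mu$-almost everywhere count as equal.

**Theorem 3.1 (Characterization; Qiu et al., 2026).** *For any classes $(\mathbb P_{t\mid x},\mathbb P_{xy(t)},\mathbb S)$, the ATE is identifiable if and only if Condition 1 holds.*

Thus, under Condition 1, a single map is correct on every realizable study (sufficiency). Without it, every map is wrong on some realizable study (necessity). No overlap assumption is needed.

*Discussion 3.2 (The idea of the proof).* The function $w_P$ is the density of $P^S$. Condition 1 therefore says that the set of pairs $(P^S,\tau_P)$ never assigns two values to one law. That set is itself the identifying map.

Qiu et al. write the conclusion of Condition 1 as "$w_P(v)\neq w_Q(v)$ for some $v\in\mathcal A$". We call this the *pointwise form*.

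**Proposition 3.3 (The pointwise form).**

*(a) For any classes, the pointwise form holds if and only if some map sends the everywhere-defined function $w_P$ to $\tau_P$ for all $P\in\mathcal M$.*

*(b) The pointwise form is always necessary for identifiability in the sense of Definition 2.1. It is also sufficient if $\mathbb S$ is closed under setting a function to zero on a Borel null set.*

*(c) Without that closure property, sufficiency can fail.*

*Discussion 3.4.* Part (a) is the theorem under the convention of Cai et al. (2025). They let the identifying map read the whole density, and note that an almost-everywhere condition is needed otherwise. Part (b) is the literal statement of Qiu et al. Its hypothesis holds whenever $\mathbb S$ admits all null-set modifications of its members, and it holds for their deterministic selection classes. Part (c) shows that some convention on null sets is unavoidable.

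### 3.2. Instantiation for Specific Distribution Classes

In this subsection, $\mathbb P_{t\mid x}$ consists of the scores with $c<e<1-c$, where $0<c<\frac12$. We factor $p_P(x,y,t)=m_P(x)\,r_P(y\mid x,t)$ into the covariate density and the conditional outcome density.

**Proposition 3.5 (Deterministic selection).** *Condition 1 holds if every $P\in\mathcal M$ has the following properties.*

1. *There are polynomials $g_P,h_{P,0},h_{P,1}$ with $m_P\propto\exp g_P$ and $r_P(\cdot\mid x,t)\propto\exp h_{P,t}(x,\cdot)$.*
2. *The selection probability is the indicator of a set $K_P\subseteq\mathcal A$.*
3. *The set $U_P$ has positive Lebesgue measure, where $U_P$ consists of the $x$ for which both slices $\{y:(x,y,t)\in K_P\}$, $t=0,1$, have positive length.*

*Discussion 3.6.* Property 3 asks that both arms be observed on a common set of covariates. Qiu et al. (2026, Proposition 3.3) assume only $\mu(K_P)>0$. Example B.1 shows that this is not enough, even when both arms are observed.

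**Proposition 3.7 (Nondeterministic selection).** *Let $0<d<1$. Suppose that all $P\in\mathcal M$ have $s_P>d$ and share one covariate density $m$. Then Condition 1 holds if the conditional outcome laws are all Gaussian, all Pareto (Type I), or all log-normal. Every parameter may depend on $P$, $x$ and $t$.*

*Discussion 3.8.* The proof of Qiu et al. (2026, Proposition 3.5) also fixes the covariate density. It further takes the variance parameter or Pareto threshold to be the same in the two studies, which we do not need. Their statement includes Laplace outcomes, but Example 1.1 with $\delta<\log(1/d)$ violates Condition 1 in both of its forms. Their Laplace argument infers different scales from different ATEs, whereas the mean of a Laplace law is its location.

### 3.3. Connections to the Variants in Prior Work

Conditions 2 and 3 of Qiu et al. cover external covariate data and the absence of selection. The same proof handles both.

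**Corollary 3.9 (External covariate law).** *The ATE is a function of the pair $(P^S,P_X)$ on $\mathcal M$ if and only if, for all $P,Q\in\mathcal M$,*
$$\tau_P\neq\tau_Q\ \Longrightarrow\ P_X\ne Q_X\ \text{ or }\ w_P\ne w_Q .$$
*For $\mathbb S=\{1\}$, this characterizes identifiability from the law of $V$.*

## 4. Conclusion

The characterization of Qiu et al. follows from one computation of the selected density, after which its condition restates identifiability. The substantive work lies in checking the condition for a given class. For the classes above, elementary properties of polynomials suffice.

**Limitations and future work.** The identifying map is set-theoretic, as in the original theorem, and does not provide an estimator. We have not revisited the graphical corollaries or the estimators of Qiu et al. Property 3 of Proposition 3.5 cannot simply be removed, but we do not claim that it is the weakest possible hypothesis.

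## References

Basse, G. and Bojinov, I. A general theory of identification. arXiv:2002.06041, 2020.

Cai, Y., Kalavasis, A., Mamali, K., Mehrotra, A., and Zampetakis, M. What makes treatment effects identifiable? Characterizations and estimators beyond unconfoundedness. arXiv:2506.04194, 2025.

Daskalakis, C., Kontonis, V., Tzamos, C., and Zampetakis, M. A statistical Taylor theorem and extrapolation of truncated densities. arXiv:2106.15908, 2021.

Heckman, J. J. Sample selection bias as a specification error. *Econometrica*, 47:153–161, 1979.

Karvanen, J. Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242, 2026.

Koopmans, T. C. and Reiersøl, O. The identification of structural characteristics. *Annals of Mathematical Statistics*, 21:165–181, 1950.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., and Samworth, R. J. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.

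Maclaren, O. J. and Nicholson, R. What can be estimated? Identifiability, estimability, causal inference and ill-posed inverse problems. arXiv:1904.02826, 2019.

Miao, W., Ding, P., and Geng, Z. Identifiability of normal and normal mixture models with nonignorable missing data. arXiv:1509.03860, 2015.

Mityagin, B. The zero set of a real analytic function. arXiv:1512.07276, 2015.

Morikawa, K., Kano, Y., and Sugasawa, S. On ignorability beyond missing at random: Completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278, 2026.

Qiu, Y., Kovačević, F., Huang, S., Spirtes, P., and Locatello, F. Towards a holistic understanding of selection bias for causal effect identification. arXiv:2605.13430, 2026.

## A. Related Works

**Identification in general.** Identifiability as constancy across observationally equivalent models goes back at least to Koopmans and Reiersøl (1950). Our set of pairs is, up to the order of coordinates, the induced binary relation of Basse and Bojinov (2020, Definitions 3 and 4). That viewpoint is theirs; see also Maclaren and Nicholson (2019). Karvanen (2026) develops tools for constructing indistinguishable pairs in graphical models.

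**Causal effects under class restrictions.** The framework of distribution classes is due to Cai et al. (2025), and Qiu et al. (2026) extend it to selection. The condition of Cai et al. compares one treatment arm at a time. Their theorem is therefore a different statement, and we do not reprove it.

**Truncated and missing data.** Extrapolating a polynomial log-density from a set of positive measure is the idea used by Daskalakis et al. (2021), Cai et al. (2025, Lemma 4.6) and Qiu et al. Our proof of Proposition 3.5 follows it, and adds a sum over the two arms to eliminate the unknown propensity score. Identification through unbounded density ratios also appears in Cai et al. and Qiu et al. Related Gaussian results for missing data are in Miao et al. (2015), Ma et al. (2024) and Morikawa et al. (2026, Theorem 4). The minimum of two densities in Example 1.1 is the familiar device from maximal coupling.

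## B. Proofs

### B.1. Proof of the Theorem

*Proof of Theorem 3.1.* For $P\in\mathcal M$, $t\in\{0,1\}$ and a Borel set $B\subseteq\mathbb R^k\times\mathbb R$,
$$
\begin{aligned}
P\big((X,Y)\in B,\ T=t,\ S=1\big)
&=\int_B P\big(T=t,S=1\mid X=x,Y(t)=y\big)\,p_P\,dx\,dy\\
&=\int_B s_P\,e_P\,p_P\,dx\,dy .
\end{aligned}
$$
The first equality holds because $Y=Y(t)$ on $\{T=t\}$, and the second by the chain rule and unconfoundedness. Dividing by $z_P$ shows that $w_P$ is the density of $P^S$.

Condition 1 therefore says exactly that
$$G=\{(P^S,\tau_P):P\in\mathcal M\}$$
is the graph of a function on a subset of $\Delta(\mathcal A)$. Equivalently, extending by zero, $G$ lies in the graph of some $f:\Delta(\mathcal A)\to\mathbb R$. This is Definition 2.1. ∎

### B.2. Proofs of the Propositions

*Proof of Proposition 3.3.* (a) The pointwise form says exactly that $\{(w_P,\tau_P):P\in\mathcal M\}$ is the graph of a function.

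(b) Condition 1 implies its pointwise form, so necessity follows from Theorem 3.1. Conversely, assume the pointwise form and the closure property, and let $w_P=w_Q$ outside a Borel null set $N$. Set $s_P$ and $s_Q$ to zero on $N$. The new triples lie in the classes. They describe the same two studies, because $V\in N$ has probability zero in each. Their products now agree everywhere, so $\tau_P=\tau_Q$. Hence Condition 1 holds, and Theorem 3.1 applies.

(c) Let the only propensity score be $\frac12$, and let the only selection probability be $\mathbf 1\{y\le1\text{ or }y=3\}$. Put $\varphi(y)=\max\{1-|y|,0\}$. Let $\mathbb P_{xy(t)}$ have two members, indexed by $a\in\{3,5\}$. In each, $X$ is standard normal and independent of the outcomes, $Y(0)$ has density $\varphi$, and $Y(1)$ has density $\frac12\varphi(y)+\frac12\varphi(y-a)$.

Both triples have $z=\frac34$, and their products $w$ differ exactly on the null set $\{y=3,\ t=1\}$. So the pointwise form holds, and the selected laws coincide. The ATEs are $\frac32$ and $\frac52$, so the ATE is not identifiable. ∎

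*Proof of Proposition 3.5.* We use the standard fact that a polynomial on $\mathbb R^k$ vanishing on a set of positive Lebesgue measure vanishes identically (see Mityagin, 2015).

Suppose that $w_P=w_Q$ almost everywhere. All factors other than the selection probabilities are positive. Hence $K_P$ and $K_Q$ agree up to a null set, and
$$e_P\,m_P\,r_P/z_P=e_Q\,m_Q\,r_Q/z_Q\qquad\text{a.e. on }K_P.\tag{B.1}$$

Fix $t$ and write $h_{P,t}-h_{Q,t}=\sum_j a_j(x)y^j$. By (B.1) and Fubini's theorem, for almost every $x\in U_P$ this polynomial in $y$ is constant on a set of positive length. Each polynomial $a_j$ with $j\ge1$ thus vanishes almost everywhere on $U_P$, and so vanishes identically. After normalization, $r_P=r_Q$.

Cancel this factor in (B.1). For almost every $x\in U_P$, the resulting identity holds for both values of $t$. Summing over $t$ gives $m_P/z_P=m_Q/z_Q$ almost everywhere on $U_P$. So $g_P-g_Q$ is constant, and $m_P=m_Q$. Therefore $p_P=p_Q$ and $\tau_P=\tau_Q$. ∎

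**Example B.1 (Arms observed on disjoint covariate sets).** Let $k=1$. In both studies, let $Y(t)\mid X\sim N(tX,1)$, and select exactly the units in
$$K=\{t=0,\ -1\le x<0\}\cup\{t=1,\ 0\le x\le1\}.$$
Under $P$, take $X\sim N(0,1)$ and $e_P=\frac12$. Under $Q$, take $X\sim N(\delta,1)$. For $|x|\le1$, let $e_Q(t,x)=m_P(x)/(2m_Q(x))$ for the one arm $t$ selected at $x$, and give the other arm the complementary probability. For $|x|>1$, let $e_Q=\frac12$.

As $\delta\to0$, $m_P/m_Q\to1$ uniformly on $[-1,1]$. So $c<e_Q<1-c$ for small $\delta>0$. Properties 1 and 2 hold, and $\mu(K)>0$. By construction $s_Pe_Pp_P=s_Qe_Qp_Q$ everywhere, so $w_P=w_Q$ everywhere. Yet $\tau_P=0$ and $\tau_Q=\delta$.

*Proof of Proposition 3.7.* Suppose that $w_P=w_Q$ almost everywhere. For each $t$ and almost every $x$ with $m(x)>0$, Fubini's theorem gives
$$r_P=\frac{s_Q\,e_Q\,z_P}{s_P\,e_P\,z_Q}\;r_Q\qquad\text{for a.e. }y.$$
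The fraction lies between $cd^2$ and $1/(cd^2)$. So the two conditional laws have the same support, which is an interval unbounded above. By continuity, $\log(r_P/r_Q)$ is bounded on its interior.

This function is a polynomial in $y$ in the Gaussian case, and a polynomial in $\log y$ in the other two cases. A polynomial that is bounded on a half-line is constant. Both densities integrate to one, so $r_P=r_Q$. Since $m$ is common, $\tau_P=\tau_Q$. ∎

### B.3. Proof of the Corollary

*Proof of Corollary 3.9.* Since $w_P$ is the density of $P^S$, the displayed implication says exactly that $\{((P^S,P_X),\tau_P):P\in\mathcal M\}$ is the graph of a function. If $\mathbb S=\{1\}$, then $P^S$ is the law of $V$, which already determines $P_X$. ∎
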